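# Edit-Contrast Weighting: On the Minimax Regret of Learning from Close Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected distillation trains a language model on edited copies of its own attempts. Deshmukh et al. (2026) bound its regret by a fitting term plus a drift $\eta mH$, where $m$ is the edit size, $H$ the horizon and $\eta$ a smoothness constant. We replace this drift by one that is never larger and that vanishes with the fitting error. For their deterministic projectors, we then determine the minimax regret up to universal constants.

Our main result concerns stochastic, possibly suboptimal projectors, for which small edits reduce statistical noise. If the projector works token by token and its output law lies in the student's class $\Pi$, a contrastive learner attains regret
$$O\Big(\Delta\sqrt{m\log|\Pi|/M}+R\log|\Pi|/M\Big)$$
after $M$ rounds, with no drift and no smoothness assumption. Here $\Delta$ is the largest cost of one token and $R$ is the range of the return. For behavior cloning and DAgger, the worst-case rate has $H$ in place of $m$. If the projector works on windows of $\ell$ tokens, $m$ becomes $\min\{m\ell,H\}$, up to a logarithm. For dense rewards we prove matching lower bounds: exact up to constants for token-by-token projectors, and up to the square root of a logarithm for every window.

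## 1 Introduction

A model that fails a problem can be shown a fresh solution or a repaired version of its own attempt. Deshmukh et al. (2026) call training on repaired attempts *projected distillation*, and their experiments favor small repairs. Their main theorem states that
$$\min_{i\le M}\,[J^\star-J(\pi_i)]\le H\Delta\,(\tilde\varepsilon+\tilde\gamma_M)+\eta mH,\tag{1}$$
where $\tilde\varepsilon+\tilde\gamma_M$ is the student's average rate of disagreement with the projector.

This bound leaves the role of the edit size unsettled. Its second term remains after unlimited training, even if the student reproduces the projector exactly. Without smoothness it can exceed the whole range of the return at $m=2$. It has no accompanying lower bound. It also treats the projector's token as a function of the prefix, whereas a language model that preserves the student's wording produces many different corrections.

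We study projectors whose output is random and correlated with the attempt. The correlation is useful because the learner knows the law of its own attempt. On text that the projector copied, sampling noise can therefore be subtracted out, and only the edited text stays noisy.

**Our contributions.** Write $\tau=\log|\Pi|/M$, and let $\varepsilon$ denote the fitting error.

1. For every learner, the drift in (1) can be reduced to $\min\{\eta mH,\ \eta H^3\varepsilon,\ RH\varepsilon\}$. The argument is elementary, and all three branches are needed (Theorems 1 and 3).
2. We give a learner whose estimation error is $\Delta\sqrt{v\tau}+R\tau$. Here $v\le m$ for token-by-token projectors, and $v$ is about $\min\{m\ell,H\}$ for window $\ell$. The guarantee allows misspecification, insertions and deletions, suboptimal projectors and outcome rewards (Theorem 2).
3. We prove a lower bound for every term (Theorem 3). In the same model, learning from the corrections alone, or from DAgger's labels, can be worse by a factor of $\sqrt H$ (Corollary 2).

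## 2 Related Work

**Horizon dependence in imitation learning.** Ross and Bagnell (2010) proved the $RH\varepsilon$ bound for behavior cloning. Ross et al. (2011) obtained $H\Delta\varepsilon$ with the error measured at the learner's own states. Rajaraman et al. (2020) derived lower bounds from unvisited states, a device we reuse. Rohatgi et al. (2025) handle misspecification in Hellinger distance using the $\rho$-estimator of Baraud et al. (2017). Sriraman et al. (2026) separate online from offline learning for noisy experts. None of these bounds involves an edit size.

**Closest work.** Besides (1), our benchmark is the analysis of Foster et al. (2024). For a realizable stochastic expert, they show that log-loss cloning has regret $\tilde O(\sqrt{\sigma^2\tau}+R\tau)$, where $\sigma^2\le\min\{R^2,H\Delta^2\}$. They also show that online queries do not help in the worst case. Corrections can beat this rate because they are coupled to the attempt. Misra et al. (2026) study user edits under a detailed-balance assumption. Their supervised, preference and cost learners have guarantees in terms of contraction and coverage. Liu et al. (2026) obtain fast distillation rates from the teacher's probabilities, which our learner never sees.

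**Tools.** We combine Scheffé tests (Devroye and Lugosi, 2001), the Hellinger test of Suresh (2021), coupled control variates (Goodman and Lin, 2009), and the Prod update (Cesa-Bianchi et al., 2007). Multiplicative weights on skew-symmetric policy comparisons appear in Liu et al. (2026); see Kale et al. (2026) for multiplicative weights in hypothesis selection. The new ingredients are a comparison whose noise is controlled by the edit size (Lemma 3) and a construction showing how much a windowed projector can hide (Appendix A.7).

## 3 Edit-Contrast Weighting

**Setup.** A problem $x$ is drawn from a distribution $\rho$ on a countable set. A response is $y\in\mathcal V^H$, padded if necessary, and $s_t=(x,y_{1:t})$ is a history. Appending a token or a patch $w$ gives $s\oplus w$. A policy $\pi$ induces a law $P_\pi$ on $(x,y)$ and has value $J(\pi)=\mathbb E_\pi r(x,y)$.

The return $r$ is unobserved, and for each $x$ its range is at most $R$. Token rewards in $[0,1]$ give $R=H$, and a verifier gives $R=1$. We write $\mathrm{ed}$ for the insertion–deletion distance between strings.

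**Projection.** We describe a projector by the law of its output and by how much of the attempt it handles at once.

**Definition 1 (Windowed projector).** A projector with *target* policy $q$ and *window* $\ell$ processes an attempt of the student $\pi$ in moves. Suppose it has read up to $s$ and written up to $\tilde s$. It chooses two lengths in $\{0,\dots,\ell\}$, not both zero. It then reads a patch $w$ of the first length and writes a patch $\tilde w$ of the second.

Given the past and the two lengths, $w$ is distributed as $\pi$'s continuation of $s$, and $\tilde w$ as $q$'s continuation of $\tilde s$. Their joint law is arbitrary. The process ends when $H$ tokens have been read and $H$ written. The learner sees the moves. The *edit size* is the sum of $\mathrm{ed}(w,\tilde w)$ over them.

The correction $\tilde y$ thus has law $q$. The edit size is at least $\mathrm{ed}(y,\tilde y)$, and at least the number of moves with $w\ne\tilde w$.

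Every projector satisfies the definition with $\ell=H$ and a single move, and the edit size is then that of Deshmukh et al. Window $1$ allows copying, substituting, inserting and deleting tokens from left to right. One example is the speculative-sampling rule of Leviathan et al. (2023), applied at each position. The definition extends bicausal couplings (Backhoff et al., 2017) to patches of unequal length.

**Learning from projection.** Let $[u]_B$ denote $u$ clipped to $[-B,B]$. For two candidates $\pi,\pi'\in\Pi$, define
$$f(s,w)=\tfrac12\operatorname{sign}\big(\pi(w\mid s)-\pi'(w\mid s)\big),\qquad \bar f(s)=\sum_w f(s,w)\,\frac{\pi(w\mid s)+\pi'(w\mid s)}2 .$$
Score a patch by
$$F_s(w)=\sum_j\big[f(s\oplus w_{<j},w_j)-\bar f(s\oplus w_{<j})\big].$$

Suppose move $k$ starts at the corrected history $\tilde s_k$, reads $w_k$ and writes $\tilde w_k$. Put $c_k=[F_{\tilde s_k}(w_k)]_B$ if the patches have equal length, and $c_k=0$ otherwise. Let $\mathbb E_k$ condition on the past and on the two lengths. The learner can compute $\mathbb E_kc_k$ from the policy it rolled out. Define
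$$X=\sum_k\big(F_{\tilde s_k}(\tilde w_k)-c_k+\mathbb E_kc_k\big),\qquad T=\frac{\pi(\tilde y\mid x)-\pi'(\tilde y\mid x)}{\pi(\tilde y\mid x)+\pi'(\tilde y\mid x)},$$
with $0/0=0$. On a copied patch, the first two terms of $X$ cancel unless the clip is active.

The learner starts from uniform weights $p_1$ on $\Pi$. In round $i$ it rolls out $\pi_i\sim p_i$, receives the correction, and updates
$$U_i(\pi,\pi')=\tfrac14\big([\lambda X]_1+\beta T\big),\qquad p_{i+1}(\pi)=p_i(\pi)\Big(1+\sum_{\pi'}p_i(\pi')U_i(\pi,\pi')\Big).\tag{2}$$
The parameters $B$, $\lambda$ and $\beta\le1/8$ are set in Appendix A.5. Since $U_i$ is skew-symmetric and $|U_i|\le\frac12$, the weights remain a probability vector.

## 4 A Minimax Analysis of Projected Distillation

**Learning protocol.** Each of the $M$ rounds has one fresh problem, one attempt from $\pi_i$, and one correction with target $q_i$. We study
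$$\mathrm{Reg}_M=\frac1M\sum_{i=1}^M\big[J(q_i)-J(\pi_i)\big].$$
For optimal targets, this bounds the left side of (1) from above. Otherwise one adds the targets' average suboptimality.

**Fitting error.** Fix a round with target $q$, and let $V(s)$ be the expected return when $q$ completes $s$. Let $\Delta>0$ bound $|V(s\oplus w)-V(s\oplus w')|$ for all tokens, histories and rounds. Define
$$g_\pi(s)=V(s)-\mathbb E_{w\sim\pi(\cdot\mid s)}V(s\oplus w),\qquad a_\pi(s)=\mathrm{TV}\big(\pi(\cdot\mid s),q(\cdot\mid s)\big),$$
$$Z_\pi(x,y)=\sum_{t<H}a_\pi(s_t),\qquad \varepsilon(\pi)=\frac1H\,\mathbb E_qZ_\pi .$$
A subscript $i$ indicates the round. When $q$ is the deterministic optimal projector of Deshmukh et al., $g_\pi$ is their averaged optimality gap and $\varepsilon_i(\pi)$ is their disagreement rate.

**Assumption 1 (Prefix sensitivity).** In every round, $|g_\pi(s)-g_\pi(s')|\le\eta\,\mathrm{ed}(s,s')$ for all $\pi\in\Pi$ and all histories $s,s'$ with the same problem and length.

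This is weaker than their assumption, which covers all pairs of histories. It always holds with $\eta=\Delta$, because $|g_\pi|\le\Delta$ and distinct strings of equal length are at distance at least $2$. Our results therefore apply without any smoothness. Put
$$b=\min\{R,\eta H^2\},\qquad \mathsf D(\varepsilon)=\min\{\eta mH,\ bH\varepsilon\}.$$

### 4.1 RQ1: How much of the drift can be removed?

**Theorem 1 (Drift for any learner).** Consider any learner with $\pi_i\in\Pi$ and any projector. Let $\bar\varepsilon=\frac1M\sum_i\varepsilon_i(\pi_i)$, and let $m$ be the average over rounds of the expected edit size in that round. Then
$$\mathrm{Reg}_M\le H\Delta\bar\varepsilon+\mathsf D(\bar\varepsilon).$$

In the setting of (1), $\bar\varepsilon=\tilde\varepsilon+\tilde\gamma_M$. Theorem 1 thus implies (1) with the same constants, and shows that a perfect fit leaves no drift.

### 4.2 RQ2: What does a small edit buy?

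Let $|\Pi|\le N$ with $N\ge2$, and set $\tau=(\log N)/M$. Define
$$\mathcal B(v)=\min\Big\{R\min\{1,m\},\ \ H\Delta\varepsilon+\mathsf D(\varepsilon)+\Delta\sqrt{v\tau}+R\tau\Big\}.$$
Throughout, $c$ and $C$ are positive universal constants.

**Theorem 2 (Edit size replaces the horizon).** Suppose that:

- the projector has window $\ell$, and each $q_i$ is determined before $\pi_i$ is drawn;
- $\min_{\pi\in\Pi}\mathbb E\big[\frac1M\sum_i\varepsilon_i(\pi)\big]\le\varepsilon$;
- the expected edit size, averaged over the rounds, is at most $m$, where $m>0$.

Then learner (2) satisfies
$$\mathbb E\,\mathrm{Reg}_M\le C\,\mathcal B(v),\qquad v=\min\Big\{H,\ m\ell^2,\ m\ell\log\Big(e+\frac H{m\ell}\Big)\Big\}.$$
If the targets are deterministic, the bound holds with $v=0$.

In particular, $\varepsilon=0$ and $\ell=1$ give regret $O(\Delta\sqrt{m\tau}+R\tau)$ for every $\eta$. Remark 1 treats projectors whose output law depends on the current student.

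### 4.3 RQ3: Can any learner do better?

Call an instance *admissible* if it has a fixed target $q$, respects the constants $\Delta,R,\eta,\ell,N$, satisfies $\min_{\pi\in\Pi}\varepsilon(\pi)\le\varepsilon$, and has expected edit size at most $m$ for every student in $\Pi$. The learner may know $\Pi$, $\rho$ and all parameters. It may roll out arbitrary policies, and it outputs a policy $\hat\pi$. A uniformly chosen iterate is one such output.

**Theorem 3 (Lower bound).** Let $H\ge2$, $\Delta\le R\le H\Delta$, $0<m\le2H$ and $1\le\ell\le H$. Let $N\ge2$ be a power of two, and put $K=\lfloor R/\Delta\rfloor$. For every learner:

(a) Some admissible instance with a deterministic optimal target has $\mathbb E[J(q)-J(\hat\pi)]\ge c\,\mathcal B(0)$.

(b) If $N\ge(12HM)^4$, some admissible instance has
$$\mathbb E[J(q)-J(\hat\pi)]\ge c\,\mathcal B(\underline v),\qquad \underline v=\min\{K,\ m\ell,\ mK\}.$$
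The condition on $N$ is unnecessary if $\hat\pi$ is always a member of $\Pi$ or a mixture of members.

**Corollary 1 (Minimax regret).** Under the conditions of Theorem 3, with the condition on $N$ needed only in (b) and (c), the minimax regret is as follows.

(a) For deterministic optimal targets, it is $\Theta(\mathcal B(0))$.

(b) For dense rewards, $R=H\Delta$, it is $\Theta(\mathcal B(\min\{H,m\ell\}))$ when $\ell=1$ or $m\ell\ge H$. For other windows, this holds up to a factor $\sqrt{\log(e+H/(m\ell))}$.

(c) For outcome rewards, $R=\Delta$, it is $\Theta(\mathcal B(\min\{1,m\}))$ for every window.

**Horizon regimes.** Take $\Delta=1$, $R=H$, $\varepsilon=0$, $m\ge1$ and $\tau\le1$. Corollary 1 gives the following rates, none of which depends on $\eta$.

| Projector | Minimax regret |
|---|---|
| Deterministic target | $H\tau$ |
| Window $1$ | $\sqrt{m\tau}+H\tau$ |
| Window $\ell$ | $\sqrt{\min\{m\ell,H\}\,\tau}+H\tau$, up to a root-logarithm |
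| Unrestricted | $\sqrt{H\tau}+H\tau$ |

By the last row, one edit made with the whole attempt in view can be as uninformative as a full rewrite. The gain in the second row also requires the learner to use the attempt.

**Corollary 2 (Separation from cloning and DAgger).** Let $H\ge2$, $\Delta=1$, $R=H$ and $\tau\le H^{-2}$, with $N$ as in Theorem 3(b). There is a family of instances with $\ell=m=1$ and $\varepsilon=\eta=0$ on which learner (2) has regret $O(\sqrt\tau)$. On this family, the worst-case regret is $\Omega(\sqrt{H\tau})$ for any learner that sees only the problems and corrections. The same holds for any learner that instead receives one independent target token at each history of its rollout.

## 5 Conclusion

The edit size affects projected distillation in two ways. Under misspecification it caps the drift, whose worst-case order we determined. For stochastic projectors with short windows it also sets the noise level, taking the place of the horizon in the leading estimation term. The second effect needs no smoothness, and supervised training on the corrections alone cannot obtain it.

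**Limitations and future work.** Learner (2) enumerates a finite class and is tuned with the problem parameters, so our guarantee is statistical. It does not cover the DPO objective of Deshmukh et al. The gain over cloning appears only once $\Delta\sqrt{H\tau}$ exceeds $R\tau$. For stochastic targets, a root-logarithmic gap remains at intermediate windows, and a larger gap can remain when $\Delta\ll R\ll H\Delta$. Whether prompted projectors behave as if their window were short is an empirical question that we have not tested.

## A Theoretical analysis

### A.1 Notation and elementary facts

In A.1–A.4, fix a round with target $q$. Define
$$h(\pi)=\sum_{x,y}\big(\sqrt{P_\pi}-\sqrt{P_q}\big)^2,\qquad \zeta(\pi)=\mathbb E_q\min\{R,\Delta Z_\pi\}.$$
We use the Azuma–Hoeffding inequality in the following form. If $W$ is a sum of $n$ martingale differences, each confined to a predictable interval of length $1$, then $\Pr(|W|>u)\le2e^{-2u^2/n}$.

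**Lemma 1.**

(i) For $y,y'\in\mathcal V^H$, $\mathrm{ed}(y_{1:t},y'_{1:t})\le\min\{2t,\mathrm{ed}(y,y')\}$.

(ii) $\frac12h(\pi)\le\mathrm{TV}(P_\pi,P_q)\le H\varepsilon(\pi)$.

(iii) $|g_\pi|\le\Delta a_\pi$, and $J(q)-J(\pi)=\mathbb E_\pi\sum_{t<H}g_\pi(s_t)$.

*Proof.* (i) This is the edit-budget lemma of Deshmukh et al. Two strings of length $t$ are at distance $2t-2\,\mathrm{LCS}$, where LCS is the length of a longest common subsequence. Removing the last token of both lowers LCS by at most one, so it cannot increase the distance.

(ii) The first inequality follows from $(\sqrt u-\sqrt{u'})^2\le|u-u'|$. For the second, couple the policies maximally token by token. They first disagree after $t$ tokens with probability at most $\mathbb E_qa_\pi(s_t)$.

(iii) We have $g_\pi(s)=\sum_w(q-\pi)(w\mid s)\,V(s\oplus w)$, which gives the bound. The identity follows by telescoping $V(s_0)-V(s_H)$. ∎

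### A.2 Transfer from corrected histories costs a vanishing drift

*Proof of Theorem 1.* Fix a round with student $\pi$ and expected edit size $m_\pi$. Let $\Psi(x,y)=\sum_{t<H}g_\pi(s_t)$. By Assumption 1 and Lemma 1(i),
$$|\Psi(x,y)-\Psi(x,y')|\le\min\{\eta H\,\mathrm{ed}(y,y'),\ \eta H^2\}.\tag{3}$$
By Lemma 1(iii), the round's regret is $\mathbb E_\pi\Psi$, and $\mathbb E_q\Psi\le H\Delta\varepsilon(\pi)$.

Coupling the responses through the projector gives $\mathbb E_\pi\Psi-\mathbb E_q\Psi\le\eta Hm_\pi$. Coupling them maximally for each $x$ bounds the same difference by $\eta H^2\cdot H\varepsilon(\pi)$, using Lemma 1(ii). The maximal coupling also bounds the whole regret by $RH\varepsilon(\pi)$. The regret is therefore at most
$$H\Delta\varepsilon(\pi)+\min\{\eta Hm_\pi,\ bH\varepsilon(\pi)\}.$$
Average over the rounds and use concavity of the minimum. ∎

For stochastic targets we need a truncated, second-order version. The combination of a stopping argument with a Hellinger change of measure follows Foster et al. (2024).

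**Lemma 2 (Truncated transfer).** For $\pi\in\Pi$,
$$J(q)-J(\pi)\le4\zeta(\pi)+4b\,h(\pi).$$
If attempts of $\pi$ are projected onto $q$ with expected edit size $m_\pi$, then also
$$J(q)-J(\pi)\le2\zeta(\pi)+2\eta Hm_\pi,\qquad J(q)-J(\pi)\le R\min\{1,m_\pi\}.$$

*Proof.* Put $A=\sum_{t<H}|g_\pi(s_t)|$ and $\Phi=\min\{R,A\}$. Let $\sigma$ be the first $t<H$ with $\sum_{j\le t}|g_\pi(s_j)|>R$, or $H$ if there is none. This is a stopping time, so
$$J(q)-J(\pi)=\mathbb E_\pi\sum_{t<\sigma}g_\pi(s_t)+\mathbb E_\pi[V(s_\sigma)-V(s_H)]\le\mathbb E_\pi\Phi+R\,P_\pi(A>R)\le2\,\mathbb E_\pi\Phi .$$
We have $\mathbb E_q\Phi\le\zeta(\pi)$, and $\Phi$ satisfies (3). Hence, for each $x$, the function $\Phi-\min_y\Phi$ takes values in $[0,b]$. Integrate it against the inequality $P_\pi\le2P_q+2(\sqrt{P_\pi}-\sqrt{P_q})^2$. This gives $\mathbb E_\pi\Phi\le2\zeta(\pi)+2b\,h(\pi)$, and the first claim follows.

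The projector's coupling gives $\mathbb E_\pi\Phi\le\zeta(\pi)+\eta Hm_\pi$, which proves the second. The third holds because the regret is at most $R\Pr(y\ne\tilde y)$. ∎

### A.3 The noise in the contrast comes from the edits

Let $\omega(u)=[u]_1-\frac12[u]_1^2$. This function is nondecreasing and $2$-Lipschitz, and
$$\omega(u)\ge\tfrac12(1-e^{-2u}).\tag{4}$$
For $u\le0$, use $\omega(u)\ge u-u^2$ and $e^{-2u}\ge1-2u+2u^2$. For $u\ge1$, we have $\omega=\frac12$. On $[0,1]$, the difference of the two sides has derivative $1-u-e^{-2u}$. It therefore rises from zero and then falls to a positive value, which proves (4).

**Lemma 3 (Contrast).** Let $B\ge0$ and $\lambda>0$ satisfy $48\lambda B\le1$. Whatever policy is rolled out, every pair $\pi,\pi'$ satisfies
$$\mathbb E\,\omega(\lambda X)\ge\tfrac18\,\mathbb E_q\min\{1,\lambda Z_{\pi'}\}-4\lambda H\varepsilon(\pi)-8\lambda^2\big(11\,\xi+12B^2m_0\big).$$
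Here $m_0$ is the round's expected edit size and $\xi=He^{-2B^2/\ell}$. One may take $\xi=0$ if $B\ge\ell$ or if $q$ is deterministic.

*Proof.* **Signal.** Let $\mu(s)=\mathbb E_{w\sim q(\cdot\mid s)}f(s,w)-\bar f(s)$. At each history, $|f|\le\frac12$ and $\langle f,\pi-\pi'\rangle=\mathrm{TV}(\pi,\pi')\ge a_{\pi'}-a_\pi$. Thus
$$\mu=\langle f,q-\pi\rangle+\tfrac12\langle f,\pi-\pi'\rangle\ge\tfrac12a_{\pi'}-\tfrac32a_\pi,\qquad|\mu|\le\tfrac12(a_\pi+a_{\pi'}).$$
Let $S_k$ be the sum of $\mu$ over the histories at which move $k$ writes. Evaluating $Z_\pi$ and $Z_{\pi'}$ on the correction,
$$\sum_kS_k\ge\tfrac12Z_{\pi'}-\tfrac32Z_\pi,\qquad\sum_k|S_k|\le\tfrac12(Z_\pi+Z_{\pi'}).\tag{5}$$

**Noise.** Put $W_k=F_{\tilde s_k}(\tilde w_k)-S_k$ and $D_k=W_k-c_k$. Under $\mathbb E_k$, the variable $W_k$ is a sum of $n_k=|\tilde w_k|\le\ell$ martingale differences, each in an interval of length $1$. In particular $\mathbb E_kW_k=0$, so
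$$X=\sum_kS_k+\sum_k(D_k-\mathbb E_kD_k).\tag{6}$$

Let $Y_k=(|W_k|-B)_+$. It vanishes if $n_k=0$, if $B\ge\ell$, or if $q$ is deterministic. Otherwise, Azuma–Hoeffding gives
$$\mathbb E_kY_k^2\le\int_0^\infty4u\,e^{-2(B+u)^2/n_k}\,du\le n_ke^{-2B^2/\ell}.$$
Since $\sum_kn_k=H$, we obtain $\mathbb E\sum_kY_k^2\le\xi$.

Clearly $|D_k|\le Y_k+2B$. For a finer bound, write
$$D_k=\big(W_k-[W_k]_B\big)+\big([W_k]_B-[W_k+S_k]_B\big)+\big([F_{\tilde s_k}(\tilde w_k)]_B-c_k\big).$$
The first term has absolute value $Y_k$, and the second at most $\min\{2B,|S_k|\}$. The third has absolute value at most $2B$ and is zero on a copied patch. Hence
$$D_k^2\le3Y_k^2+6B|S_k|+12B^2\,\mathbf 1\{w_k\ne\tilde w_k\}.\tag{7}$$

**An exponential bound.** We use a supermartingale with realized squares, as in Fan et al. (2015). For every real $u$,
$$e^{u-u^2}\le1+u+2u^2\,\mathbf 1\{|u|>\tfrac12\}.$$
For $u\ge-\frac12$, this follows from $\log(1+u)\ge u-u^2$. For $u<-\frac12$, the left side is below $1$ and the right side is above $1$.

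Take $u=-4\lambda D_k$. If $|u|>\frac12$, then $|D_k|>4B$, and so $|D_k|\le2Y_k$. Therefore
$$\mathbb E_k\,e^{-4\lambda D_k-16\lambda^2D_k^2}\le\exp\big(-4\lambda\,\mathbb E_kD_k+128\lambda^2\,\mathbb E_kY_k^2\big).$$
Iterating over the at most $2H$ moves shows that $\mathbb Ee^{-4G}\le1$, where
$$G=\lambda\sum_k(D_k-\mathbb E_kD_k)+4\lambda^2\sum_k\big(D_k^2+8\,\mathbb E_kY_k^2\big).$$

**Combining the estimates.** Let
$$\Xi=\sum_k\big(3Y_k^2+8\,\mathbb E_kY_k^2+12B^2\mathbf 1\{w_k\ne\tilde w_k\}\big),$$
so that $\mathbb E\,\Xi\le11\xi+12B^2m_0$. From (5)–(7) and $12\lambda B\le\frac14$,
$$\lambda X\ge\tfrac\lambda4Z_{\pi'}+G-\tfrac74\lambda Z_\pi-4\lambda^2\Xi .$$
Since $\omega$ is nondecreasing and $2$-Lipschitz, the last two terms lower $\mathbb E\,\omega$ by at most $4\lambda H\varepsilon(\pi)+8\lambda^2\mathbb E\,\Xi$. Finally, (4) and Cauchy–Schwarz give
$$\mathbb E\,\omega\big(\tfrac\lambda4Z_{\pi'}+G\big)\ge\tfrac12\Big(1-\sqrt{\mathbb Ee^{-\lambda Z_{\pi'}}}\Big)\ge\tfrac14\,\mathbb E\big(1-e^{-\lambda Z_{\pi'}}\big)\ge\tfrac18\,\mathbb E\min\{1,\lambda Z_{\pi'}\}.$$
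This proves the lemma. ∎

### A.4 The likelihood test controls the change of measure

The next lemma is a version of the estimate of Suresh (2021). We include a proof to fix the constants.

**Lemma 4.** For $0\le\beta\le\frac18$, we have $\mathbb E_q\big[T-\frac\beta2T^2\big]\ge\frac1{16}h(\pi')-6h(\pi)$.

*Proof.* Write $P=P_\pi$, $P'=P_{\pi'}$, $Q=P_q$, $h=h(\pi)$ and $\Gamma=\sum(P-P')^2/(P+P')$. Then $\mathbb E_PT=\Gamma/2$, $\mathbb E_PT^2\le\Gamma$ and $|T|\le1$. Expand
$$Q-P=(\sqrt Q-\sqrt P)^2+2\sqrt P(\sqrt Q-\sqrt P).$$
Cauchy–Schwarz gives $\mathbb E_QT\ge\Gamma/2-h-2\sqrt{h\Gamma}\ge\Gamma/4-5h$. Also, $Q\le2P+2(\sqrt Q-\sqrt P)^2$ gives $\mathbb E_QT^2\le2\Gamma+2h$. The quantity in the lemma is therefore at least $\Gamma/8-\frac{41}8h$. To finish, use
$$\Gamma\ge\sum(\sqrt P-\sqrt{P'})^2\ge\tfrac12h(\pi')-h.$$
∎

### A.5 The bound

*Proof of Theorem 2.* Lemma 2 gives $\mathbb E\,\mathrm{Reg}_M\le R\min\{1,m\}$. If $\tau>m$, this is at most $R\tau$ and the theorem follows. Assume from now on that $\tau\le m$.

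**Parameters.** According to which of the three terms defining $v$ is smallest, choose
$$B=0,\qquad B=\ell,\qquad\text{or}\qquad B=\sqrt{\ell\log(e+H/(m\ell))}.$$
For deterministic targets, choose $B=0$ and $v=0$. In every case $\xi\le v$ and $B^2m\le v$.

Let $b'=0$ if $\eta mH\le bH\varepsilon$, and $b'=b$ otherwise. Reading division by zero as $\infty$, set
$$\lambda=\min\Big\{\frac\Delta{8R},\ \frac1{48B},\ \sqrt{\frac\tau v}\Big\},\qquad\beta=\frac{\lambda b'}\Delta\le\frac18 .$$

**Potential.** Let $\pi^\circ$ attain the minimum in the hypothesis on $\varepsilon$. We have $p_{M+1}(\pi^\circ)/p_1(\pi^\circ)\le N$. Jensen's inequality and $\log(1+u)\ge u-u^2$ give
$$\log N\ge\sum_i\sum_{\pi'}p_i(\pi')\big[U_i(\pi^\circ,\pi')-U_i(\pi^\circ,\pi')^2\big].$$
Moreover, $U-U^2\ge\frac14\big[\omega(\lambda X)+\beta(T-\frac\beta2T^2)\big]$.

Apply Lemmas 3 and 4 conditionally on the earlier rounds and on $\pi_i$, and use $h_i(\pi^\circ)\le2H\varepsilon_i(\pi^\circ)$. This yields
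$$\frac1M\sum_i\mathbb E\sum_{\pi'}p_i(\pi')\Big[\mathbb E_{q_i}\min\{1,\lambda Z_{\pi'}\}+\beta h_i(\pi')\Big]\le64\tau+(64\lambda+192\beta)H\varepsilon+128\cdot23\,\lambda^2v .$$
Multiply by $\Delta/\lambda$, which is at least $R$. Since $B\tau\le\tau\sqrt{v/m}\le\sqrt{v\tau}$, we have
$$\Delta\tau/\lambda\le8R\tau+49\Delta\sqrt{v\tau},\qquad\lambda v\le\sqrt{v\tau}.$$
It follows that
$$\frac1M\sum_i\mathbb E\sum_{\pi'}p_i(\pi')\big[\zeta_i(\pi')+b'h_i(\pi')\big]\le C\big(H\Delta\varepsilon+b'H\varepsilon+\Delta\sqrt{v\tau}+R\tau\big).\tag{8}$$

**Transfer.** The target $q_i$ is determined before the draw $\pi_i\sim p_i$. The inner sum in (8) is therefore the conditional mean of $\zeta_i(\pi_i)+b'h_i(\pi_i)$. If $\eta mH\le bH\varepsilon$, apply the second inequality of Lemma 2. Otherwise apply the first. In both cases the drift contributes $O(\mathsf D(\varepsilon))$. ∎

### A.6 Unseen problems force the fitting and drift terms

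*Proof of Theorem 3(a).* Take $\mathcal V=\{\pm1\}$. There are several equally likely *rare* problems, of total mass $u$ and individual mass at most $1/(2M)$. The remaining mass lies on one problem where the return is constant and all policies write $+1$ throughout.

Each rare problem carries independent uniform hidden signs. The projector overwrites the attempt token by token with the target's response. A given rare problem goes unseen with probability at least $\frac12$, and on that event its signs are independent of $\hat\pi$. We bound the regret averaged over the signs, so some fixed choice of signs attains the bound.

**First construction.** For a sign $\theta$, let $\pi^\theta$ write $\theta$ first, then $\theta y_1$ at positions $2,\dots,K$, and then $+1$. On a rare problem with hidden sign $\theta$, the target is $\pi^\theta$. The return is $\Delta$ times the number of positions up to $K$ where the token agrees with the target's choice at that history.

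The target is optimal, and the constants $\Delta$ and $R$ are valid. Assumption 1 holds with $\eta=0$, since
$$g_{\pi^{\theta'}}(s)=\Delta\,\mathbf 1\{\theta'\ne\theta,\ |s|<K\}.$$
The responses of $\pi^+$ and $\pi^-$ differ only in their first token, so the expected edit size is at most $2u$. For any response, its returns under the two signs sum to $K\Delta$. Every learner thus has average regret at least $uK\Delta/4\ge uR/8$. We use this twice.

- Take $2M$ rare problems, $\Pi=\{\pi^+\}$ and $u=\min\{1,m/2,H\varepsilon/K\}$. Then $\varepsilon(\pi^+)\le uK/H\le\varepsilon$, and the regret is at least $c\min\{R,Rm,H\Delta\varepsilon\}$.
- Take $d=\log_2N$ rare problems, let $\Pi$ contain all $N$ assignments of signs to them, and put $u=\min\{1,m/2,d/(2M)\}$. The target lies in $\Pi$, and the regret is at least $c\min\{R,Rm,R\tau\}$.

**Second construction.** Assume $\varepsilon,\eta>0$, since otherwise $\mathsf D(\varepsilon)=0$. Take $2M$ rare problems, each with two hidden signs $\theta,\theta'$, and put
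$$u=\min\{1,m/2,H\varepsilon\},\qquad j=\Big\lfloor\min\Big\{\frac m{2u},\frac H2\Big\}\Big\rfloor\ge1,\qquad\gamma=\min\Big\{\eta,\frac R{jH}\Big\}.$$
Let $n(y)=\#\{t\le j:y_t\ne\theta\}$, and set
$$r(x,y)=-\gamma\,n(y)\cdot\#\{t>j:y_t\ne\theta'\}.$$
The only policy $\pi$ in $\Pi$ writes $+1$, repeats $y_1$ through position $j$, and then writes $+1$. The target writes $\theta$ and repeats $y_1$ through position $j$. Afterwards it writes $+1$ if $n=0$, and $\theta'$ otherwise.

The target is optimal from every history. The return has range at most $\gamma jH\le R$. The first $j$ tokens do not change $V$, and a later token changes it by at most $\gamma j\le R/H\le\Delta$.

We have $g_\pi(s)=0$ for $|s|<j$, and $g_\pi(s)=\gamma\,n(s)\mathbf 1\{\theta'=-1\}$ afterwards. For histories of equal length, Lemma 1(i) gives
$$|n(s)-n(s')|\le\mathrm{ed}(s_{1:j},s'_{1:j})\le\mathrm{ed}(s,s'),$$
so Assumption 1 holds. Along the target's response, $\pi$ can disagree only at the first token, so $\varepsilon(\pi)\le u/H\le\varepsilon$. The expected edit size is at most $2ju\le m$.

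Any fixed response loses $\gamma\cdot\frac j2\cdot\frac{H-j}2$ on average over the two signs. The regret is therefore at least $\frac1{16}\min\{\eta Hju,Ru\}$. Since $m\le2H$,
$$ju\ge\tfrac14\min\{m,Hu\}\ge\tfrac18\min\{m,H^2\varepsilon\}.$$
Hence the regret is at least $c\min\{R,Rm,\mathsf D(\varepsilon)\}$. The largest of the three lower bounds is at least $c\,\mathcal B(0)$. ∎

### A.7 One edit can hide the signal of a whole window

*Proof of Theorem 3(b).* If $\tau>\min\{1,m\}$, then $\mathcal B(\underline v)=\mathcal B(0)$ and part (a) suffices. Otherwise, by part (a), it is enough to force regret $c\Delta\sqrt{\underline v\tau}$. Put
$$L=\min\{\ell,K\},\quad n=\lfloor K/L\rfloor,\quad k=nL\ge K/2,\quad\kappa=\min\Big\{1,\frac m{4n}\Big\},\quad\delta=\frac12\sqrt{\frac{\kappa\tau}k}.$$
Then $k\kappa\ge\underline v/4$ and $L\delta^2\le\frac14$.

**The class.** Let $x$ be uniform on $\mathbb F_2^d$, where $d=\log_2N$. For $\theta\in\mathbb F_2^d$, put $\chi_\theta(x)=(-1)^{\langle\theta,x\rangle}$. Tokens are signs. Split the first $k$ positions into $n$ blocks of length $L$. In a block $(y_1,\dots,y_L)$, call $y_1$ the *key*, and define
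$$z_1=y_1,\qquad z_j=y_1y_j\quad(j\ge2).$$
Changing the key alone flips every $z_j$ in the block.

Under $\pi_\theta$, all $k$ variables $z$ are independent with mean $\delta\chi_\theta(x)$, and later tokens are $+1$. Let $\Pi$ consist of these $N$ policies. Instance $\theta$ has target $\pi_\theta$ and return
$$r(x,y)=\frac\Delta2\sum_{t\le k}\big(1+\chi_\theta(x)z_t\big).$$
The constants $\Delta$ and $R$ are valid, and the fitting error is zero. The gap of $\pi_{\theta'}$ equals $\frac{\Delta\delta}2(1-\chi_\theta(x)\chi_{\theta'}(x))$ at every history of length below $k$, and zero afterwards. So Assumption 1 holds with $\eta=0$.

Within a block, put $u=(1,y_2,\dots,y_L)$, so that $z=y_1u$. The vector $u$ is unchanged by $z\mapsto-z$, so its law is the same under every $\pi_\theta$. Given $u$, the key has mean $\chi_\theta(x)\nu(u)$, where
$$\nu(u)=\tanh\Big(\operatorname{artanh}(\delta)\sum_ju_j\Big).$$
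Since $\delta\le\frac12$, we have $\operatorname{artanh}\delta\le1.1\delta$. Therefore
$$\mathbb E\,\nu(u)^2\le1.21\,\delta^2(L+L^2\delta^2)\le2L\delta^2.$$

**The projector.** It handles one block per move, in two stages.

1. It couples the student's block to an intermediate block in which $u$ has the common law above and the key is an independent fair sign. This coupling does not depend on $\theta$. For a student in $\Pi$, it keeps $u$ and changes the key with probability $|\nu(u)|/2$. For other students, any such coupling will do.
2. With probability $\kappa_u=\max\{\kappa,|\nu(u)|\}$, it replaces the intermediate key by a fresh sign of mean $\chi_\theta(x)\nu(u)/\kappa_u$.

The written block has the target's law given the past. After the blocks, the projector writes $+1$ token by token. Its window is $L\le\ell$.

For a student in $\Pi$ only keys change, each with probability at most $\kappa/2+\mathbb E|\nu|$. Using $n\kappa\le m/4$ and $\tau\le m$, the expected edit size is at most
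$$n\kappa+2n\delta\sqrt{2L}=n\kappa+\sqrt{2n\kappa\tau}\le\frac m4+\frac m{\sqrt2}\le m.$$
The instances are therefore admissible.

**Information.** Reveal the intermediate blocks to the learner as well. Let $\mathbb P_\theta$ be the law of the whole interaction. Let $\mathbb P_\varnothing$ be its law when the fresh signs in stage 2 are fair. This reference law does not depend on $\theta$.

Given the intermediate block, each value of the written key has probability at least $\kappa/2$ under $\mathbb P_\varnothing$. Under $\mathbb P_\theta$ that probability changes by $\pm\nu(u)/2$. The likelihood ratio of one block thus has second moment at most $1+\nu(u)^2/\kappa$. Given all earlier moves, $u$ always has the common law. Iterating over the $nM$ blocks gives
$$\mathbb E_\varnothing\Big(\frac{d\mathbb P_\theta}{d\mathbb P_\varnothing}\Big)^2\le\Big(1+\frac{2L\delta^2}\kappa\Big)^{nM}\le e^{M\tau/2}=\sqrt N.$$

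**Regret.** Let $\varphi(x)$ be the mean of $\frac1k\sum_tz_t$ under $\hat\pi(\cdot\mid x)$, and let $\hat\varphi(\theta)=\mathbb E_x[\varphi(x)\chi_\theta(x)]$. The regret on instance $\theta$ is $\frac{\Delta k}2(\delta-\hat\varphi(\theta))$.

Suppose that $|\varphi|\le\alpha$ always. Parseval's identity gives $\sum_\theta\hat\varphi(\theta)^2\le\alpha^2$. By Cauchy–Schwarz,
$$\frac1N\sum_\theta\mathbb E_\theta\,\hat\varphi(\theta)\le N^{1/4}\Big(\frac1N\,\mathbb E_\varnothing\sum_\theta\hat\varphi(\theta)^2\Big)^{1/2}\le\alpha N^{-1/4}.$$

For mixtures of members of $\Pi$, take $\alpha=\delta$. The right side is then at most $2^{-1/4}\delta$. For general outputs, take $\alpha=1$. Here $\kappa\ge\tau/(4H)$, so $\delta\ge\tau/(4H)\ge1/(6HM)$. The condition on $N$ then gives $N^{-1/4}\le\delta/2$.

In either case, some $\theta$ has expected regret at least a constant times $\Delta k\delta$. Finally, $k\delta=\frac12\sqrt{k\kappa\tau}\ge\frac14\sqrt{\underline v\tau}$. ∎

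### A.8 Reading the bound

*Proof of Corollary 1.* Parts (a) and (b) follow by comparing Theorems 2 and 3, with $K=H$ in (b).

For (c), the lower bound is Theorem 3 with $K=1$. For the upper bound, regard the whole response as one token. The horizon and window become $1$, the gap constant is $R=\Delta$, and Assumption 1 holds with $\eta=0$. The fitting error is at most $H\varepsilon$ by Lemma 1(ii), and the expected edit size is $2\Pr(y\ne\tilde y)\le m$. Theorem 2 applies with $v\le\min\{1,m\}$. ∎

*Proof of Corollary 2.* Use the class and returns of A.7 with $L=1$, $k=H$ and $\delta=\frac12\sqrt{\tau/H}$. Let the projector couple each token maximally to the target's. For students in $\Pi$, its expected edit size is at most $2H\delta=\sqrt{H\tau}\le1$. Theorem 2 gives regret $O(\sqrt\tau+H\tau)=O(\sqrt\tau)$.

A correction taken alone consists of $H$ independent signs of mean $\delta\chi_\theta(x)$. The same is true of the target's labels along any rollout. This is the feedback of A.7 with $\kappa=1$, and the information and regret calculations there give the lower bound $cH\delta=\Omega(\sqrt{H\tau})$. ∎

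### A.9 Scope of the analysis

**Remark 1 (Targets that depend on the student).** A projector that leaves correct attempts untouched has an output law that varies with the student. Theorem 1 already allows this.

For Theorem 2, let the learner roll out the mixture $\sum_\pi p_i(\pi)P_\pi$ as a single policy, and let $q_i$ be the law of the resulting correction. Then $q_i$ is determined by the earlier rounds, and every projector satisfies Definition 1 with some $\ell\le H$. Inequality (8) holds with $b'=b$, because Lemma 3 allows any rollout policy. The first inequality of Lemma 2 uses no coupling, and its last inequality applies to the mixture directly. Theorem 2 therefore holds for the mixtures, with $bH\varepsilon$ in place of $\mathsf D(\varepsilon)$.

**Remark 2 (The model of the lower bounds).** For $\Delta\le1$, each hard return above is a sum of token rewards in $[0,1]$, up to an additive constant. The instances have responses of fixed length and no terminal symbol. They bound the gap of single tokens, and they satisfy prefix sensitivity for histories with a common problem and length. These are the forms of the two conditions used in the proof of (1). We do not claim the lower bounds under stronger readings of those conditions.
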